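# Query complexity of truncated total least squares for Hankel and Toeplitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum-inspired algorithm of Zuo, Wei and Xiang approximates the truncated total least squares (TTLS) solution $x$ of $Ax\approx b$ from sampled rows. We determine how far the number of queries can be reduced when $A$ is an $m\times n$ Hankel or Toeplitz matrix, $n\le m\le4n$, and $b$ is arbitrary. Let $d$ be the truncation level and $\sigma$ the $d$th singular value of $A$. Assume $\sigma_{d+1}([A,b])\le\sigma/2$ and $\|A\|_F^2\le K\sigma^2$. Then the error $\epsilon(\|x\|+\|b-Ax\|/\sigma)$ can be reached from $O(K\epsilon^{-2}\log n)$ entries and the number $\|b\|$. For large $K$, small $\epsilon$ and even $n\ge(K/\epsilon^2)^3$, this is optimal up to a constant factor, even with full length-squared sampling access. In the same range, $\Omega(K\epsilon^{-2})$ queries can be necessary when $A$ is known and has rank two, although the truncated SVD solution then needs only $O(\epsilon^{-2})$. All bounds count queries, not arithmetic operations.

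**Keywords:** truncated total least squares, Hankel matrix, Prony method, sample model, lower bounds, quantum-inspired algorithm

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ with $m\ge n$. The total least squares (TLS) problem [2] asks for the correction $[E,f]$ of least Frobenius norm that makes $(A+E)x=b+f$ solvable. Ill-posed problems are regularized by keeping only the $d$ largest singular values of $C=[A,b]$.

Write $\sigma_1\ge\dots\ge\sigma_{n+1}$ and $\sigma_1^A\ge\dots\ge\sigma_n^A$ for the singular values of $C$ and $A$. Let $Q$ be the orthogonal projector onto the last $n+1-d$ right singular vectors of $C$, and let $e$ be the last coordinate vector. If $\sigma_d^A>\sigma_{d+1}$, then $e^TQe>0$, and the TTLS solution [3] is given by
$$\begin{bmatrix}x\\-1\end{bmatrix}=-\frac{Qe}{e^TQe}.\tag{1}$$
Equivalently, $x$ is the minimum norm solution of $U^TAx=U^Tb$, where $U$ holds the first $d$ left singular vectors of $C$.

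The randomized TLS algorithms in [4, 5, 6] read the whole input. Zuo, Wei and Xiang [1] avoid this by the length-squared sampling of Frieze, Kannan and Vempala [7] and Tang [8]. Their QiTTLS algorithm reads complete rows. Under the gap hypothesis of their error estimate it samples $\Omega((\|C\|_F^2/\sigma_d^2)^4)$ rows, and that estimate does not tend to zero as the sample grows.

Four of the seven test problems in [1] have further structure. The Prony matrix is Hankel, and the matrices Gravity, Heat and Phillips are Toeplitz before noise is added. It is also remarked in [1] that the sample size does not involve the condition number. This raises two questions. How few queries suffice for such structured systems? Can the cost of an accurate TTLS solution be free of the condition number?

Known lower bounds in the sample model concern other tasks. For a well-conditioned unstructured linear system of stable rank $K$, sampling from the solution at fixed accuracy takes $\widetilde O(K^2)$ queries [9]. Mande and Shao [10] proved a lower bound $\widetilde\Omega(K)$, and Chakrabarti, Herman, Kim and Ozgul [11] raised it to $\Omega(K^2/\log K)$.

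Sublinear low-rank approximation is known for positive semidefinite Toeplitz matrices [12, 13] and positive semidefinite Hankel matrices [14]. For circulant matrices it amounts to $k$-sparse Fourier approximation. There, $O(k\log n)$ samples suffice at polynomially bounded signal-to-noise ratio [15], and an adaptive lower bound $\Omega(k\log(n/k)/\log\log n)$ is proved in [16]. For ordinary least squares with a known matrix, the number of entries of $b$ needed for a near-optimal fit does not depend on the condition number [17]. We know of no earlier matching query bounds for Hankel or Toeplitz TLS problems.

We treat Hankel and Toeplitz $A$ with $n\le m\le 4n$ and $\sigma_{d+1}\le\sigma/2$, where $\sigma=\sigma_d^A$. Let $K$ bound $\|A\|_F^2/\sigma^2$, and let $L\le K$ bound $d+\sum_{i>d}(\sigma_i^A/\sigma)^2$. Let $\mathcal Q$ be the worst-case number of queries needed for the error $\epsilon(\|x\|+\|b-Ax\|/\sigma)$. We prove
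$$\frac{L\log n+K}{\epsilon^2}\ \lesssim\ \mathcal Q\ \lesssim\ \frac{L\log n+K}{\epsilon^2}+L\log n\,\log\frac KL.\tag{2}$$
The lower bound requires $L$ above an absolute constant, $\epsilon$ below one, and even $n\ge(K/\epsilon^2)^3$. In this range we obtain the following.

- For $L=K$ the complexity is $\Theta(K\epsilon^{-2}\log n)$. For all $L$, the two sides of (2) differ by at most a factor $O(\log\log n)$.
- The upper bound uses only entries and $\|b\|$, while the lower bound allows every operation of the sample model.
- The term $K/\epsilon^2$ is necessary even for a known matrix of rank two, where $K$ is essentially the squared condition number $(\sigma_1^A/\sigma_d^A)^2$. The truncated SVD solution needs no such term.

Section 2 fixes the model. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 constructs the examples that give the lower bounds, including one of Prony type, and Section 6 concludes.

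Below, $\|\cdot\|$ is the Euclidean or spectral norm, $M^\dagger$ is the Moore–Penrose inverse, and $M_{(k)}$ is the SVD truncation of $M$ to rank at most $k$. We write $f\lesssim g$ if $f\le cg$ for an absolute constant $c$. Rows and columns are numbered from zero, and $H(y)$ is the $m\times n$ matrix with entries $y_{i+j}$.

## 2 Sample model and problem class

A *query* is one of the following operations on $C$ or on $A$:

1. Read an entry.
2. Read the norm of a row or a column, or the Frobenius norm.
3. Draw a row or column index with probability proportional to its squared norm.
4. Draw a position in a given row or column with probability proportional to the squared entry.

These include all the access operations of [1, Section 2]. Algorithms may be randomized and adaptive.

Reversing the rows of $C$ leaves $x$ unchanged and turns a Toeplitz matrix into a Hankel matrix. It is therefore enough to treat the Hankel case.

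**Assumption 1.** The matrix $A$ is Hankel and $2\le n\le m\le4n$. The truncation level $d$ and numbers $1\le L\le K$ are given, and $\sigma=\sigma_d^A>0$ satisfies
$$\sigma_{d+1}\le\frac\sigma2,\qquad \|A\|_F^2\le K\sigma^2,\qquad d+\frac{\|A-A_{(d)}\|_F^2}{\sigma^2}\le L.$$

The first inequality is a quantitative form of the genericity condition in [1]. The third follows from the second when $L=K$. When the singular values decay geometrically, one can take $L=O(d)$ although $K$ is exponential in $d$.

We call $\tilde x$ an *$\epsilon$-solution* if
$$\|\tilde x-x\|\le\epsilon\big(\|x\|+\|b-Ax\|/\sigma\big).$$
By (1), $\|b-Ax\|\le\sigma_{d+1}\sqrt{1+\|x\|^2}$. Hence an $\epsilon$-solution satisfies
$$\|\tilde x-x\|\le2\epsilon\|x\|\qquad\text{whenever }\|x\|\ge1.\tag{3}$$
We define $\mathcal Q=\mathcal Q(n,K,L,\epsilon)$ as the least number of queries with which an algorithm finds an $\epsilon$-solution, with probability at least $2/3$, on every input satisfying Assumption 1.

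We use the standard guarantee for leverage score sampling; see, for example, [17].

**Lemma 1.** *Let $U\in\mathbb R^{m\times d}$ have orthonormal columns, and let $0<\rho\le1$. Sample $O(d\log(2d)+d/\rho^2)$ rows with probabilities $\|U_{i,:}\|^2/d$ and solve the reweighted least squares problem on them. With probability at least $0.99$, the fitted vector $b_0\in\operatorname{range}(U)$ satisfies*
$$\|b_0-UU^Tb\|\le\rho\,\|b-UU^Tb\|.$$

Next we divide the antidiagonals $t=0,\dots,m+n-2$ into *blocks*.

- The left blocks are the nonempty sets $B_k=\{t:2^k\le t+1<\min(2^{k+1},n)\}$, $k\ge0$.
- The right blocks are their mirror images under $t\mapsto m+n-2-t$.
- The remaining range $n-1\le t\le m-1$ is cut into at most four intervals of length at most $n$.

There are $J=\Theta(\log n)$ blocks. Each antidiagonal in a block $B$ has at least $|B|$ entries. Writing $y_B$ for the restriction of $y$ to $B$, we obtain
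$$\sum_B|B|\,\|y_B\|^2\le\|H(y)\|_F^2.\tag{4}$$

## 3 Sampling algorithm

The algorithm learns $A$ in the spectral norm, estimates $A^Tb$, and applies (1) to the resulting approximation of $C^TC$.

Fix a sequence $y$ and an integer $D\ge1$. A *group* in block $B$ consists of $D$ independent uniform indices $t_1,\dots,t_D\in B$. Its *estimate* and its *energy* are
$$\frac{|B|}{D}\sum_{a=1}^Dy_{t_a}e_{t_a}\qquad\text{and}\qquad\frac{|B|^2}{D^2}\sum_{a=1}^Dy_{t_a}^2,$$
where $e_t$ is the $t$th coordinate vector.

**Algorithm 1** (spectral estimate of $H(y)$, with parameter $D$).

1. In each block $B$ draw two pilot groups, and let $v_B$ be the larger of their energies. Put $v=\sum_Bv_B$.
2. Set $g_B=\max\{1,\lceil Jv_B/v\rceil\}$, with $g_B=1$ if $v=0$.
3. In each block draw new groups, accepting those of energy at most $v_B$, until $g_B$ are accepted. Let $\tilde y_B$ be the average of the accepted estimates.
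4. Return $H(\tilde y)$.

In the next algorithm, $c_1$ is the constant of Lemma 3 below.

**Algorithm 2** (low-rank approximation of $A$, with parameter $k\ge d$).

1. Set $Z=0$ and $r=\lceil\log_2(K/L)\rceil$.
2. Perform the following round $r$ times with $\ell=d$, and then once with $\ell=k$.
   - Apply Algorithm 1 to $A-Z$ with $D=\lceil64c_1^2\rceil\ell$, and add $Z$ to its output to obtain $Y$.
   - Set $X=Y_{(2\ell)}$. Let the new $Z$ be the Hankel matrix obtained by averaging $X$ along antidiagonals.
3. Return $X$.

**Algorithm 3** (TTLS solution; $c_2$ and $c_3$ are large absolute constants).

1. Compute $X$ by Algorithm 2 with $k=\lceil c_2L/\epsilon^2\rceil$.
2. Compute $b_0$ by Lemma 1, using $\rho=1$ and the first $d$ left singular vectors of $X$.
3. Draw $p=\lceil c_3K/\epsilon^2\rceil$ independent indices $i_a$ with probabilities $P_i=\|X_{i,:}\|^2/\|X\|_F^2$, and set
$$g=X^Tb_0+\frac1p\sum_{a=1}^p\frac{(b-b_0)_{i_a}}{P_{i_a}}X_{i_a,:}^T.$$
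4. Form
$$\tilde G=\begin{bmatrix}X^TX&g\\g^T&\|b\|^2\end{bmatrix}.$$
Let $\tilde Q$ be the spectral projector for its $n+1-d$ smallest eigenvalues. Return the vector $\tilde x$ given by (1) with $\tilde Q$ in place of $Q$.

**Remark 1.** The alternation of truncation and averaging in Algorithm 2 goes back to Cadzow [20]. The pilot groups in Algorithm 1 replace the norm information of the sample model. They decide how many groups each block receives and which groups are discarded as outliers.

## 4 Algorithm analysis

### 4.1 Approximation of the matrix

For a finite sequence $z$, put $f_z(\theta)=\sum_tz_t\exp(\mathrm it\theta)$ and define the norm
$$\mathcal S(z)=\max_\theta\Big(\sum_B|f_{z_B}(\theta)|^2\Big)^{1/2}.$$
Norms of this type were introduced by Sledd [18], and Nishry and Paquette [19] used them to bound Gaussian Hankel matrices. We include a direct proof of the finite version needed here.

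**Lemma 2.** $\|H(z)\|\le12\,\mathcal S(z)$.

*Proof.* The vector $H(z_B)w$ is part of the correlation sequence of $z_B$ and $w$. Parseval's identity gives $\|H(z_B)w\|^2\le\frac1{2\pi}\int_0^{2\pi}|f_{z_B}|^2|f_w|^2$. Therefore
$$\sum_B\|H(z_B)w\|^2\le\mathcal S(z)^2\|w\|^2,\tag{5}$$
and the same holds for the transposes. In particular, the middle blocks together have norm at most $2\mathcal S(z)$.

For a left block put $H_k=H(z_{B_k})$. Let $\Pi_k$ be the coordinate projector onto $\{i:2^{k-1}\le i+1<2^{k+1}\}$. Every nonzero entry of $H_k$ has its row or its column in this set, so
$$H_k=\Pi_kH_k+H_k\Pi_k-\Pi_kH_k\Pi_k.$$
Each index lies in at most two of the sets. By (5), the sums over $k$ of the three terms have norms at most $\sqrt2\,\mathcal S(z)$, $\sqrt2\,\mathcal S(z)$ and $2\mathcal S(z)$. The right blocks are symmetric, and $2(2\sqrt2+2)+2<12$. ∎

**Lemma 3.** *Algorithm 1 reads at most $6JD$ entries in expectation. For an absolute constant $c_1$,*
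$$\mathbb E\|H(\tilde y)-H(y)\|\le c_1\|H(y)\|_F/\sqrt D.$$

*Proof.* Put $\mu_B=|B|\,\|y_B\|^2/D$. A group in $B$ has expected energy $\mu_B$. Its estimate $z$ has mean $y_B$, and $\mathbb E|f_z(\theta)-f_{y_B}(\theta)|^2\le\mu_B$ for every $\theta$. By (4),
$$\mathbb Ev\le2\sum_B\mu_B\le2\|H(y)\|_F^2/D.\tag{6}$$

*Cost.* Let $\pi_B>0$ be the acceptance probability given the pilots. It is the value of the energy's distribution function at the larger of two independent draws. Hence $\Pr(\pi_B\le s)\le s^2$, which gives $\mathbb E\pi_B^{-1}\le2$.

With the other pilots fixed, $g_B$ is nondecreasing in $v_B$ and $\pi_B^{-1}$ is nonincreasing. Chebyshev's association inequality gives $\mathbb E(g_B/\pi_B)\le2\mathbb Eg_B$. Since $J\le\sum_Bg_B\le2J$, the quantity $\Gamma=\sum_Bg_B/\pi_B$ satisfies
$$\Gamma\ge J,\qquad\mathbb E\Gamma\le4J.\tag{7}$$
The expected number of groups is $2J+\mathbb E\Gamma\le6J$.

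*Bias.* Let $\bar y$ be the mean of $\tilde y$ given the pilots. Conditioning on acceptance increases a second moment by a factor of at most $1/\pi_B$. Thus $|f_{\bar y_B}(\theta)-f_{y_B}(\theta)|^2\le\mu_B/\pi_B$ for all $\theta$, and
$$\mathbb E\,\mathcal S(\bar y-y)^2\le2\sum_B\mu_B.\tag{8}$$

*Fluctuation.* Condition on the pilots. If $v=0$, then $\tilde y=\bar y=0$, so assume $v>0$. Fix $\theta$ and put $W_B=f_{\tilde y_B-\bar y_B}(\theta)$. We claim that
$$\mathbb E\exp\Big(\frac{J|W_B|^2}{16v}\Big)\le\sqrt2\,\pi_B^{-2g_B}.\tag{9}$$

By Jensen's inequality we may replace $\bar y_B$ by an independent copy of $\tilde y_B$. The $2g_B$ groups involved are independent groups conditioned on an event of probability $\pi_B^{2g_B}$. That event is contained in the event $\mathcal E$ that their total energy is at most $2g_Bv_B$. It therefore suffices to bound by $\sqrt2$ the unconditioned expectation restricted to $\mathcal E$.

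The difference of the two averages is $g_B^{-1}\sum_a(\alpha_a-\alpha_a')$. Here $\alpha_a=(|B|/D)y_{t_a}\exp(\mathrm it_a\theta)$, the index $a$ runs over the $g_BD$ samples, and primes denote the copy. Exchanging $t_a$ and $t_a'$ preserves both the unconditioned law and $\mathcal E$. We may therefore attach independent random signs to the terms. On $\mathcal E$,
$$g_B^{-2}\sum_a|\alpha_a-\alpha_a'|^2\le4v_B/g_B\le4v/J.$$
A randomly signed sum $W$ whose coefficients have squared norm at most $s^2$ satisfies $\mathbb E\exp(|W|^2/4s^2)\le\sqrt2$. This is the usual subgaussian bound for real coefficients, and the complex case follows by convexity. This proves (9).

The function $\sum_B|W_B|^2$ is a nonnegative trigonometric polynomial in $\theta$ of degree less than $n$. By Bernstein's inequality, its maximum is at most twice its maximum over $8n$ equally spaced points.

The blocks are independent given the pilots. Multiply (9) over the blocks, sum over the $8n$ points, and apply Jensen's inequality. Since $\log(1/\pi_B)\le1/\pi_B$, we obtain
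$$\mathbb E\big[\mathcal S(\tilde y-\bar y)^2\mid\text{pilots}\big]\le\frac{32v}J\big(\log(8n)+J+2\Gamma\big)\lesssim\frac{v\Gamma}J.$$
The Cauchy–Schwarz inequality and (7) now give $\mathbb E\,\mathcal S(\tilde y-\bar y)\lesssim(\mathbb Ev)^{1/2}$. Combine this with (6), (8) and Lemma 2. ∎

**Lemma 4.** *Under Assumption 1, Algorithm 2 reads $O((rd+k)\log n)$ entries in expectation, and*
$$\mathbb E\|A-X\|\le3\sigma\sqrt{L/k},\qquad\mathbb E\|X\|_F\le8\sigma\sqrt K.$$

*Proof.* The cost follows from Lemma 3. Put $\Delta_\ell=\|A-A_{(\ell)}\|_F$ and consider one round, conditioned on its initial $Z$. Lemma 3 gives $\mathbb E\|Y-A\|\le\|A-Z\|_F/(8\sqrt\ell)$. Also $\|A-X\|\le\sigma^A_{2\ell+1}+2\|Y-A\|$ and $\sigma^A_{2\ell+1}\le\Delta_\ell/\sqrt\ell$. Hence
$$\mathbb E\|A-X\|\le\big(\Delta_\ell+\tfrac14\|A-Z\|_F\big)/\sqrt\ell.\tag{10}$$

Since $X$ has rank at most $2\ell$, the $(i+2\ell)$th singular value of $A-X$ is at most $\sigma_i^A$. It follows that $\|A-X\|_F\le\Delta_\ell+\sqrt{3\ell}\,\|A-X\|$, and so
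$$\mathbb E\|A-X\|_F\le3\Delta_\ell+\tfrac12\|A-Z\|_F.\tag{11}$$

Averaging along antidiagonals is the orthogonal projection onto Hankel matrices. It does not increase the Frobenius distance to $A$. After the first $r$ rounds,
$$\mathbb E\|A-Z\|_F\le6\Delta_d+2^{-r}\|A\|_F\le7\sigma\sqrt L.$$
Apply (10) and (11) to the last round, using $\Delta_k\le\Delta_d\le\sigma\sqrt L$. ∎

### 4.2 Error estimates for the solution

Scaling $C$ changes neither $x$ nor $\tilde x$, so we assume $\sigma=1$ in the proofs of this subsection. Put
$$R^2=\min_w\big(\|Aw-b\|^2+\|w\|^2\big)=b^T(AA^T+I)^{-1}b.$$
Then $R\le\|w\|+\|b-Aw\|$ for every $w$. The constants in the next lemma do not depend on $\|A\|$, $\|b\|$ or $\|x\|$.

**Lemma 5.** *Let $\sigma_d^A=1$ and $\sigma_{d+1}\le1/2$. There is an absolute constant $\delta_0\in(0,1/10]$ with the following property. If $\delta\le\delta_0$, $\|X-A\|\le\delta$ and $\|g-X^Tb\|\le\delta R$, then step 4 of Algorithm 3 is well defined and $\|\tilde x-x\|\lesssim\delta R$.*

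*Proof.* Let $U$ hold the first $d$ left singular vectors of $C$. Since $\|(I-UU^T)A\|\le1/2$, Weyl's inequality gives $\|(U^TA)^\dagger\|\le2$. Substituting $b=Aw+(b-Aw)$ in $x=(U^TA)^\dagger U^Tb$ yields $\|x\|\le\|w\|+2\|b-Aw\|$ for all $w$. Thus
$$\|x\|\lesssim R,\qquad\tau^2:=e^TQe=\frac1{1+\|x\|^2}\gtrsim\frac1{1+R^2}.\tag{12}$$

*A contour formula.* The eigenvalues $\lambda$ of $G=C^TC$, $A^TA$ and $AA^T$ lie in $[0,1/4]\cup[1,\infty)$. On the circle $|z|=1/2$ they satisfy $|\lambda-z|\ge(\lambda+1)/5$. Define
$$u(z)=(A^TA-z)^{-1}A^Tb,\qquad\varphi(z)=\|b\|^2-z-b^TAu(z).$$
Block elimination gives
$$Qe=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}(z-G)^{-1}e\,dz=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\begin{bmatrix}u(z)\\-1\end{bmatrix}\frac{dz}{\varphi(z)}.\tag{13}$$
On the circle we have
$$|\varphi|^{-1}=|e^T(G-z)^{-1}e|\le5e^T(G+I)^{-1}e=\frac5{1+R^2}.\tag{14}$$

*Replacing $A$ by $X$.* Choose $\zeta$ with $\zeta^2=z$, and put
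$$\mathcal A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad\mathbf b=\begin{bmatrix}b\\0\end{bmatrix},\qquad\mathbf w=(\mathcal A-\zeta)^{-1}\mathbf b=\begin{bmatrix}\zeta(AA^T-z)^{-1}b\\u\end{bmatrix}.$$
The SVD of $A$ shows that $\|\mathbf w\|\le5R$ and $\varphi=-z-\zeta\,\mathbf b^T\mathbf w$.

Define $\mathcal X,\mathbf w_X,u_X,\varphi_X$ in the same way from $X$. The spectrum of $\mathcal A$ is at distance more than $1/5$ from $\zeta$, so $\|(\mathcal X-\zeta)^{-1}\|\le10$. The resolvent identity gives
$$\mathbf w_X-\mathbf w=-(\mathcal X-\zeta)^{-1}(\mathcal X-\mathcal A)\mathbf w,\qquad\mathbf b^T(\mathbf w_X-\mathbf w)=-\mathbf w_X^T(\mathcal X-\mathcal A)\mathbf w.$$
Hence
$$\|u_X-u\|\lesssim\delta R,\qquad|\varphi_X-\varphi|\lesssim\delta R^2.\tag{15}$$

*Replacing $X^Tb$ by $g$.* Put $h=g-X^Tb$. Block elimination in $\tilde G-z$ produces
$$\tilde u=u_X+(X^TX-z)^{-1}h,\qquad\tilde\varphi=\varphi_X-2h^Tu_X-h^T(X^TX-z)^{-1}h.$$
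The matrix $X^TX$ has $d$ eigenvalues at least $0.81$, and the others are at most $0.36$. Therefore $\|(X^TX-z)^{-1}\|\lesssim1$. By (14) and (15),
$$\|\tilde u-u\|\lesssim\delta R,\qquad|\tilde\varphi-\varphi|\lesssim\delta R^2\lesssim\delta|\varphi|.$$

For small $\delta_0$, the functions $\tilde\varphi$ and $\varphi$ have the same winding number on the circle. Moreover, $\det(\tilde G-z)=\det(X^TX-z)\,\tilde\varphi(z)$, and likewise for $G$. Both $X^TX$ and $A^TA$ have $n-d$ eigenvalues inside the circle. Hence $\tilde G$, like $G$, has exactly $n+1-d$ eigenvalues inside it. By interlacing, its $d$ largest eigenvalues lie outside. Thus (13) also holds for $\tilde Q,\tilde u,\tilde\varphi$.

By (12) and (14),
$$|1/\tilde\varphi-1/\varphi|\lesssim\delta\tau^2,\qquad\|\tilde u/\tilde\varphi-u/\varphi\|\lesssim\delta R\tau^2.$$
So the last coordinate of $\tilde Qe-Qe$ is $O(\delta\tau^2)$, and the remaining part has norm $O(\delta R\tau^2)$. For small $\delta_0$ we may divide as in (1), which gives $\|\tilde x-x\|\lesssim\delta R+\delta\|x\|\lesssim\delta R$. ∎

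**Theorem 1.** *Let Assumption 1 hold and let $0<\epsilon\le1$. With probability at least $0.9$, Algorithm 3 returns an $\epsilon$-solution after reading $\|b\|$ and at most*
$$O\Big(\frac{L\log n+K}{\epsilon^2}+d\log n\,\log\frac KL\Big)$$
*entries of $C$.*

*Proof.* Let $\delta$ be a small constant multiple of $\epsilon$. For large $c_2$, Lemma 4 and Markov's inequality give $\|X-A\|\le\delta$ and $\|X\|_F\le800\sqrt K$ with probability at least $0.98$.

Let $\Pi$ project onto the first $d$ left singular vectors of $X$. Then $\|(I-\Pi)A\|\le1/2+2\delta\le1$, so
$$\|b-\Pi b\|\le\min_w\big(\|b-Aw\|+\|w\|\big)\le\sqrt2R.\tag{16}$$
By Lemma 1, $\|b-b_0\|\le2R$ with probability at least $0.99$.

Given $X$ and $b_0$, the vector $g$ has mean $X^Tb$, and
$$\mathbb E\|g-X^Tb\|^2\le\|X\|_F^2\|b-b_0\|^2/p\lesssim KR^2/p.$$
For large $c_3$, it follows that $\|g-X^Tb\|\le\delta R$ with probability at least $0.99$. Lemma 5 then gives $\|\tilde x-x\|\le\epsilon R$, so $\tilde x$ is an $\epsilon$-solution.

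The three sampling steps read $O((rd+k)\log n)$, $O(d\log(2d))$ and $p$ entries in expectation. Stopping at $100$ times this bound adds at most $0.01$ to the failure probability. ∎

For comparison, consider the truncated SVD solution $x_{\rm LS}=A_{(d)}^\dagger b$.

**Theorem 2.** *Under the hypotheses of Theorem 1, $x_{\rm LS}$ can be approximated within $\epsilon(\|x_{\rm LS}\|+\|b-Ax_{\rm LS}\|/\sigma)$, with probability at least $0.9$, from*
$$O\big(L\epsilon^{-2}\log n+d\log n\,\log(K/L)\big)$$
*entries. If $A$ is known, $O(d\log(2d)+d/\epsilon^2)$ entries suffice.*

*Proof.* Compute $X$ as before, or take $X=A$ if $A$ is known. Apply Lemma 1 with $\rho=\delta$ and return $X_{(d)}^\dagger b_0$. By residues,
$$x_{\rm LS}=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}u(z)\,\frac{dz}z,$$
and the same formula with $u_X$ gives $X_{(d)}^\dagger b$. Thus (15) yields $\|X_{(d)}^\dagger b-x_{\rm LS}\|\lesssim\delta R$. Finally, (16) gives $\|X_{(d)}^\dagger(b-b_0)\|\le2\|\Pi b-b_0\|\lesssim\delta R$. ∎

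## 5 Examples and lower bounds

In this section $L_0$ is a sufficiently large absolute constant and $\epsilon_0>0$ is a sufficiently small one.

### 5.1 Sign sequences with hidden frequencies

If the moduli of all entries are fixed in advance, norm and sampling queries reveal nothing about the input. This device is also used in [11]. We therefore need sign sequences with a prescribed spectrum, and we obtain them from the imaginary Riesz product of Salem and Zygmund [21].

For $y$ on $\mathbb Z_N$, put $\hat y(\xi)=N^{-1}\sum_ty_t\exp(-2\pi\mathrm i\xi t/N)$. The *Fourier coordinates* of a vector are its coordinates in the orthonormal Fourier basis. The matrix with entries $y_{(i+j)\bmod N}/N$ is Hankel. Its Gram matrix is diagonal in the Fourier basis, with eigenvalues $|\hat y(\xi)|^2$.

Draw $\omega_1,\dots,\omega_k\in\mathbb Z_N$ and signs $s_1,\dots,s_k$ independently and uniformly. Set $\mathcal F=\{\pm\omega_1,\dots,\pm\omega_k\}$ and
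$$\Phi(t)=\operatorname{Im}\prod_{j=1}^k\Big(1+\frac{\mathrm is_j}{\sqrt k}\cos\frac{2\pi\omega_jt}N\Big),\qquad a=\frac1{200\sqrt k}.$$
Then $|\Phi|\le(1+1/k)^{k/2}<2$. For $0\le\mu\le0.98$, a *$\mu$-sequence* consists of signs $y_t$ that are independent given $(\omega,s)$ and have means $\mu+\Phi(t)/100$.

**Lemma 6.** *Let $k\ge2$ and $N\ge k^3$. With probability $1-O(1/k)$, the set $\mathcal F$ has $2k$ elements and a $\mu$-sequence has the following spectrum: $|\hat y(\xi)|$ is within $a/100$ of $\mu$ at $\xi=0$, of $a$ on $\mathcal F$, and of $0$ elsewhere.*

*Proof.* A collision among the $\pm\omega_j$ has probability $O(k^2/N)$. Without collisions, the part of $\Phi/100$ that is linear in $s$ has Fourier coefficient $s_ja$ at $\pm\omega_j$ and zero elsewhere.

Let $\Psi$ be the part of $\Phi$ of degree at least three in $s$. Then
$$\hat\Psi(\xi)=\sum_{|T|\ge3\text{ odd}}\pm(2\sqrt k)^{-|T|}N_T(\xi)\prod_{j\in T}s_j.$$
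Here $N_T(\xi)\le2^{|T|}$ counts the vectors $\nu\in\{0,\pm1\}^k$ with support $T$ and $\nu\cdot\omega=\xi$ in $\mathbb Z_N$.

Bonami's inequality [22] states that $F=\sum_TF_T\prod_{j\in T}s_j$ satisfies $(\mathbb EF^4)^{1/2}\le\sum_T3^{|T|}F_T^2$. Put $w(\nu)=(3/(2k))^{|\operatorname{supp}\nu|}$ if the support has at least three elements, and $w(\nu)=0$ otherwise. Then
$$\big(\mathbb E_s\hat\Psi(\xi)^4\big)^{1/2}\le\sum_{\nu\cdot\omega=\xi}w(\nu).$$
We have $\sum_\nu w(\nu)\le(1+3/k)^k\lesssim1$ and $\max_\nu w(\nu)\lesssim k^{-3}$. For $\nu\ne\nu'$, the event $\nu\cdot\omega=\nu'\cdot\omega$ has probability at most $2/N$. Squaring and summing over $\xi$ gives
$$\mathbb E\sum_\xi\hat\Psi(\xi)^4\lesssim k^{-3}+N^{-1}.$$

The rounding errors $y_t-\mu-\Phi(t)/100$ are conditionally independent, centered and bounded. The expected sum of the fourth powers of the moduli of their Fourier coefficients is therefore $O(1/N)$. By Markov's inequality, the two error terms together exceed $a/100$ at some $\xi$ with probability $O(k^{-3}a^{-4})=O(1/k)$. ∎

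The next lemma also covers quantum algorithms that query entries in superposition, know all moduli for free, and output a classical vector. Its quantum part is the dimension argument of [23, 24].

**Lemma 7.** *Let $k$ be large and $N\ge k^3$. Consider a random input in which each entry of $C$ is a fixed number times one of at most $2N$ signs. Assign to each vector $\tilde x$ a set $\Lambda(\tilde x)\subseteq\mathbb Z_N$ that does not depend on the input.*

*Suppose that, with probability at least $0.9$, the input satisfies Assumption 1 and each of its $\epsilon$-solutions $\tilde x$ satisfies*
$$|\Lambda(\tilde x)|\le N^{2/3},\qquad\#\{j:\omega_j\in\Lambda(\tilde x)\}\ge3k/4.\tag{17}$$
*Then finding an $\epsilon$-solution with probability $2/3$ on all such inputs takes $\Omega(k\log N)$ queries, and $\Omega(k)$ quantum queries.*

*Proof.* The output of a successful algorithm satisfies (17) with probability at least $0.6$. A fixed vector satisfies (17) with probability at most $2^kN^{-k/4}\le N^{-k/8}$.

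Norm and sampling queries can be answered without the input, and an entry query reveals one sign. Once its randomness is fixed, an algorithm with $T$ queries has at most $2^T$ outputs. Hence $0.6\le2^TN^{-k/8}$.

After $T$ quantum queries, the state is a polynomial of degree at most $T$ in the signs. All final states therefore lie in one subspace of dimension at most $(2N+1)^T$. Let $\Pi$ be its projector and $\mathsf E$ the final measurement. On every input, a set $S$ of outputs has probability at most $\operatorname{Tr}(\Pi\,\mathsf E(S))$. This measure does not depend on the input and has total mass $\operatorname{Tr}\Pi$. Averaging over $\omega$ gives $0.6\le(2N+1)^TN^{-k/8}$. ∎

### 5.2 The term $L\epsilon^{-2}\log n$

**Example 1.** Let $m=n=N$, $d=1$, $\mu=2/\sqrt L$ and $k=\lfloor(2\cdot10^6\epsilon\mu)^{-2}\rfloor$. From the same $(\omega,s)$, draw a $\mu$-sequence $y$ and a $0.98$-sequence $y'$. Put
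$$A_{ij}=y_{(i+j)\bmod n}/n,\qquad b_i=y'_i/\sqrt n.$$

The hidden frequencies belong to small singular values of $A$. They still enter the TTLS solution, because $b$ contains the same frequencies.

**Theorem 3.** *Let $L_0\le L\le K$, $\epsilon\le\epsilon_0$ and $n\ge(L/\epsilon^2)^3$. Then $\mathcal Q\gtrsim L\epsilon^{-2}\log n$. A quantum algorithm that outputs an $\epsilon$-solution needs $\Omega(L\epsilon^{-2})$ queries.*

*Proof.* In Example 1, $k=\Theta(L/\epsilon^2)$ is large, $n\ge k^3$, $\mu\le0.4$ and $a\le\mu/100$. With probability at least $0.9$, both sequences satisfy the conclusion of Lemma 6. Assume that they do.

Then $\|A\|_F=\|b\|=1$, $0.99\mu\le\sigma\le1.01\mu$ and $\sigma_2^A\le0.02\sigma$. In particular $\|A\|_F^2\le L\sigma^2$. The first left singular vector of $A$ is constant, and its inner product with $b$ has modulus at least $0.97$. Since $bb^TC$ has rank one,
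$$\sigma_2\le\|(I-bb^T)A\|\le\sigma\sqrt{1-0.97^2}+0.02\sigma<\sigma/2.$$
Thus Assumption 1 holds.

The largest eigenvalue $\lambda$ of $C^TC$ lies in $[1,1+\sigma^2]$. Its eigenvector is proportional to $(u^T,1)^T$, where $u=(\lambda-A^TA)^{-1}A^Tb$. Formula (1) gives $x=u/\|u\|^2$. The eigenvalues of $\lambda-A^TA$ lie in $[0.8,1.2]$, so $\|u\|\le2\mu<1$ and $\|x\|>1$.

The Fourier coordinate of $A^Tb$ at $\xi$ has modulus $|\hat y(\xi)|\,|\widehat{y'}(\xi)|$. At each $\omega_j$, the Fourier coordinate of $x/\|x\|$ therefore has modulus at least
$$\frac{(0.99a)^2}{1.2\cdot2\mu}\ge\frac{a^2}{3\mu}\ge\frac{16\epsilon}{\sqrt k}.$$

Let $\Lambda(\tilde x)$ be the set on which the Fourier coordinates of $\tilde x/\|\tilde x\|$ have modulus at least $8\epsilon/\sqrt k$, with $\Lambda(0)=\emptyset$. Its size is at most $k/(64\epsilon^2)\le n^{2/3}$.

If $\tilde x$ is an $\epsilon$-solution, then (3) shows that $\tilde x/\|\tilde x\|$ is within $4\epsilon$ of $x/\|x\|$. Each $\omega_j\notin\Lambda(\tilde x)$ contributes at least $64\epsilon^2/k$ to the squared distance. There are thus at most $k/4$ such indices $j$, and Lemma 7 applies. ∎

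### 5.3 The condition number

**Example 2.** Let $m=n=2h$, $d=2$ and $M=\lfloor\sqrt{K-1}\rfloor$. Let $f_1$ and $f_2$ be the unit vectors with entries $1/\sqrt n$ and $(-1)^i/\sqrt n$. Put
$$A=Mf_1f_1^T+f_2f_2^T,\qquad b_i=\frac{(-1)^i+\chi_{\lfloor i/2\rfloor}/4}{\sqrt n}.$$
The matrix $A$ is both Hankel and Toeplitz. The vector $\chi\in\mathbb R^h$ is a uniformly random arrangement of one of two multisets.

- Multiset 0 has $\lceil h/M^2\rceil$ zeros and $\lfloor h/2\rfloor$ copies of $M+1$. Its other elements equal $M-1$.
- Multiset 1 arises from it by changing $4Mq$ copies of $M-1$ to $0$, and $(M-1)^2q$ further copies to $M+1$. Here $q=\lceil\gamma\epsilon h/M^3\rceil$, and $\gamma$ is a large absolute constant.

The change preserves $\|b\|$ but alters the distance from $b$ to the range of $A$. The TTLS solution depends on that distance.

**Theorem 4.** *Let $K\ge L_0$, $2\le L\le K$, $\epsilon\le\epsilon_0$, and let $n\ge(K/\epsilon^2)^3$ be even. Then $\mathcal Q\gtrsim K/\epsilon^2$. The bound holds even if $A$ is the matrix of Example 2 and is known to the algorithm.*

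*Proof.* The bound on $n$ gives $q\le2\gamma\epsilon h/M^3$. Choose $\epsilon_0\le1/(8\gamma)$. Then the fraction of zeros in either multiset is at most $3/M^2$.

*The two solutions are far apart.* Since $(M+1)^2-(M-1)^2=4M$, the multisets have the same sum of squares. Hence $S=\|\chi\|^2/(16h)\le M^2$ and $\|b\|^2=1+S$ are common to both.

We have $f_2^Tb=1$, and $\beta:=f_1^Tb$ is a quarter of the mean of $\chi$. Thus $M/8\le\beta\le(M+1)/4$. The sums of the two multisets differ by $2q(M^2-1)$. With subscripts marking the two cases,
$$\beta_0^2-\beta_1^2\gtrsim\gamma\epsilon.\tag{18}$$

The squared distance from $b$ to $\operatorname{range}(A)$ is $S-\beta^2$, and
$$0<S-\beta^2\le\frac1{16h}\sum_j(\chi_j-M)^2\le\frac14.$$
So $C$ has rank three and $\lambda:=\sigma_3^2\in(0,1/4]$. Since $\sigma=1$, Assumption 1 holds.

The null space of $C$ is orthogonal to $e$. By (1), $(x^T,-1)^T$ is therefore an eigenvector of $C^TC$ for $\lambda$. The first $n$ rows and the last row of the eigenvalue equation give
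$$x=\frac{M\beta}{M^2-\lambda}f_1+\frac1{1-\lambda}f_2,\qquad\beta^2=\Big(1-\frac\lambda{M^2}\Big)\Big(1+S-\lambda-\frac1{1-\lambda}\Big).$$
The last expression is Lipschitz in $\lambda\in[0,1/4]$ with an absolute constant, because $S\le M^2$. By (18), $|\lambda_0-\lambda_1|\gtrsim\gamma\epsilon$.

For large $\gamma$, the coefficients of $f_2$ in the two solutions thus differ by more than $8\epsilon$. Also $1\le\|x\|\le2$, so by (3) an $\epsilon$-solution is within $4\epsilon$ of $x$. It therefore identifies the multiset.

*The two inputs are hard to distinguish.* Since $A$ and $\|b\|$ are known, every query reduces to at most one entry of $b$ or one length-squared sample from $b$. We have $n\max_ib_i^2\lesssim\|b\|^2$, so rejection sampling produces such a sample from $O(1)$ entries in expectation. By Markov's inequality, an algorithm with $T$ queries yields a test that reads $T'=O(T)$ entries of $\chi$ and is correct with probability at least $0.65$ in both cases.

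However the positions are chosen, the new values form a sample without replacement. Its law is within total variation distance $T'^2/h$ of sampling with replacement.

The frequencies of $0$ in the two multisets differ by $O(\epsilon/M^2)$ and are at least $1/M^2$. The other frequencies differ by $O(\epsilon/M)$ and are bounded below by a constant. The chi-square divergence of one draw, and hence its relative entropy, is $O(\epsilon^2/K)$. By Pinsker's inequality, the two observations are within total variation distance
$$2T'^2/h+O\big(\sqrt{T'\epsilon^2/K}\big).$$
This must be at least $0.3$. Since $n\ge(K/\epsilon^2)^3$, it follows that $T'\gtrsim K/\epsilon^2$. ∎

**Remark 2.** On these inputs, Theorem 2 finds $x_{\rm LS}$ to relative error $\epsilon$ from $O(\epsilon^{-2})$ entries. The two regularized solutions thus differ in cost by a factor of order $(\sigma_1^A/\sigma_d^A)^2$. In particular, the dependence on conditioning that enters [1] through the gap hypothesis cannot be eliminated by any algorithm in the sample model.

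### 5.4 Prony systems

In the Prony problem of [1], $b$ continues the Hankel pattern of $A$ up to a sign, and that sign only changes the sign of $x$. At fixed accuracy, the term $L\log n$ remains necessary under this restriction.

**Example 3.** Let $m=N=n+1$, $k=\lfloor L/(5\cdot10^4)\rfloor$ and $d=2k$. Draw a $0$-sequence $y$ and put $C_{ij}=y_{(i+j)\bmod N}/N$.

**Theorem 5.** *Let $L_0\le L\le K$, $\epsilon\le\epsilon_0$ and $n\ge L^3$. Finding an $\epsilon$-solution under Assumption 1 takes $\Omega(L\log n)$ queries, even if the whole matrix $C$ is Hankel.*

*Proof.* Assume the conclusion of Lemma 6 in Example 3. Then $\sigma_d\ge0.99a$ and $\sigma_{d+1}\le0.01a$, and $I-Q$ projects onto the frequencies in $\mathcal F$. The vector $w=(I-Q)e$ has Fourier coordinates of modulus $N^{-1/2}$ on $\mathcal F$ and zero elsewhere. Thus $\|w\|^2=2k/N$.

Deleting the last row from the first $d$ right singular vectors of $C$ leaves a matrix with least singular value $\sqrt{1-\|w\|^2}$. Hence $\sigma\ge\sigma_d\sqrt{1-\|w\|^2}\ge0.9a$. Since $\|A\|_F\le1$, we get $\|A\|_F^2\le L\sigma^2$, and Assumption 1 holds.

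By (1), $\|x\|=\|w\|/\sqrt{1-\|w\|^2}$. Moreover, $CQe$ is an orthogonal projection of $b$, so
$$\|b-Ax\|\le2\|b\|=2/\sqrt N\lesssim\sigma\|w\|.$$
Given $\tilde x$, put $\tilde w=e+(1-2k/N)(\tilde x^T,-1)^T$. For $\tilde x=x$ this vector equals $w$. For an $\epsilon$-solution, $\|\tilde w-w\|\lesssim\epsilon\|w\|$, and hence $\|\tilde w-w\|^2\le k/(16N)$.

At most $k/4$ Fourier coordinates of $\tilde w-w$ can then have modulus at least $N^{-1/2}/2$. Let $\Lambda(\tilde x)$ be the set on which the coordinates of $\tilde w$ reach this modulus. It has at most $3k$ elements and contains at least $3k/4$ of the $\omega_j$. Lemma 7 applies. ∎

### 5.5 The resulting complexity

**Theorem 6.** *Let $L_0\le L\le K$, $\epsilon\le\epsilon_0$, and let $n\ge(K/\epsilon^2)^3$ be even. Then (2) holds, and its two sides differ by at most a factor $O(\log\log n)$. If also $\log(K/L)\lesssim\epsilon^{-2}$, then*
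$$\mathcal Q=\Theta\Big(\frac{L\log n+K}{\epsilon^2}\Big).$$
*In particular, $\mathcal Q(n,K,K,\epsilon)=\Theta(K\epsilon^{-2}\log n)$.*

*Proof.* Combine Theorems 1, 3 and 4, using $d\le L$. The inequality $\log s\le s$, applied to $s=K/(L\log n)$, gives
$$L\log n\,\log(K/L)\le L\log n\,\log\log n+K.\qquad∎$$

## 6 Conclusions

For nearly square Hankel and Toeplitz systems with $\sigma_{d+1}\le\sigma_d^A/2$, the whole TTLS solution can be approximated from $O(K\epsilon^{-2}\log n)$ entries and one norm. In the range of Theorem 6, the sample model improves this worst-case count by at most a constant factor. Quantum algorithms with classical output improve it by at most a factor $O(\log n)$. Fast decay of the singular values reduces the cost of learning $A$, but it does not remove the squared condition number from the cost of TTLS.

Two gaps remain. The bounds (2) may differ by a factor $\log\log n$ when $L$ is much smaller than $K$, and for Prony systems we have not determined the dependence on $\epsilon$. The upper bounds also require $A$ to be exactly structured, so they do not cover the unstructured noise added in the first experiment of [1].
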